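# THE EXACT ORDER OF DISCRETE APPROXIMATIONS TO SEMILINEAR EVOLUTION INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the worst-case error with which the exponential Euler scheme approximates the reachable set of the inclusion $\dot x\in Ax+F(x,t)$. Here $A$ generates an arbitrary contraction semigroup on a separable Hilbert space. The worst case is taken over uniformly bounded and Lipschitzian, possibly nonconvex, mappings $F$ that do not vary in time between grid points. For $N$ steps of small size $h$, the error is comparable to the sum of an $L^1$-modulus of continuity of the adjoint orbits and the number $h(\sum_{k\le N}s_k(e^{Akh})^2)^{1/2}$, where $s_k$ is the $k$th singular number. Whole trajectories obey the same bound up to an additive term $h\sqrt{\log N}$. For the Dirichlet heat equation in $L^2$ on a smooth bounded domain of $\mathbb R^d$, the exact order is $(d+4)/(2d+4)$, and a single constant velocity set attains it. For Mayer problems with Lipschitzian costs we obtain the sharp size of the endpoint perturbations that keep the discrete problems feasible and, under calmness, the sharp rate of convergence of optimal values.

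**Keywords:** optimal control, semilinear evolution inclusions, discrete approximations, order of convergence, singular numbers, vector balancing.

## 1 Introduction

Let $X$ be a real separable Hilbert space with closed unit ball $\mathbb B$, and let $A$ generate a $C_0$-semigroup of contractions on $X$. Consider the *Mayer problem* $(P)$:

$$\text{minimize}\quad \varphi(x(T)) \tag{1.1}$$

over mild trajectories of the *semilinear evolution inclusion*

$$\dot x(t)\in Ax(t)+F(x(t),t),\qquad x(0)=0, \tag{1.2}$$

subject to $x(T)\in\Omega$, where $\Omega\subset X$ is closed. Mordukhovich and Wang [13] studied this problem, in reflexive spaces, through the *discrete approximations*

$$z_{j+1}\in e^{Ah}z_j+he^{Ah}F(z_j,jh),\qquad z_0=0,\qquad h:=T/N, \tag{1.3}$$

with the enlarged targets $\Omega+\eta_N\mathbb B$. For compact semigroups and compact velocity sets, their Theorem 2.1 approximates each mild trajectory uniformly by discrete ones. They emphasize that the enlargement of the target cannot be dispensed with. Their radius $\eta_N$, however, is computed from the unknown optimal solution and comes with no rate. Two basic questions about the method therefore remain. How far is (1.3) from (1.2)? How large must $\eta_N$ be?

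For $X=\mathbb R^n$ and $A=0$ the order of the error is known. Dontchev and Farkhi [5] proved order one for convex velocity sets. Without convexity, Grammel [8] obtained order $1/2$, and Sandberg [14, 15] order one. Sandberg's constant grows like $n^2$, and he showed that it must grow at least like $\sqrt n$. Thus the first-order theory does not pass to infinite dimensions.

For unbounded $A$, Frankowska [7] proved Filippov-type and relaxation theorems. Beyn, Emmrich and Rieger [3] proved Hausdorff convergence of Galerkin solution sets for parabolic inclusions. The closest quantitative result is due to Hante and Sager [9]. They obtain order one for the rounding of relaxed controls when there are *finitely many* modes with *differentiable* orbits, and their constant grows with the number of modes. Manns and Kirches [12] proved convergence under weaker regularity. We know of no earlier determination of the order for general nonconvex velocity sets, even for the heat equation.

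This paper answers both questions for *every* contraction semigroup on $X$. Let $F$ be Lipschitzian in $x$, with values in the unit ball of a Hilbert space $Y\subset X$ on which the semigroup is also contractive; $Y=X$ is allowed. Let $E_N$ be the largest Hausdorff distance between the reachable sets of (1.2) and (1.3) over such mappings that have a given Lipschitz constant and are constant in $t$ between grid points. We prove that, for large $N$,

$$E_N\asymp h\Big(\sum_{k=1}^N s_k\big(e^{Akh}\big)^2\Big)^{1/2}+\sup_{\|p\|\le1,\ 0\le r\le h}\int_0^T\big\|\big(e^{A(t+r)}-e^{At}\big)^*p\big\|_Y\,dt. \tag{1.4}$$

All operators here act from $Y$ to $X$, and the implied constants are *independent of $A$, $X$ and $Y$*. General dependence on $t$ adds only the usual averaged modulus of continuity to the upper bound. The first term in (1.4) is the price of nonconvexity. For $Y=X$ it is $o(\sqrt h)$ exactly when the semigroup is compact, as is assumed in [13].

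For the heat equation in $X=Y=L^2$ on a smooth bounded domain of $\mathbb R^d$, formula (1.4) gives

$$E_N\asymp h^{\frac{d+4}{2d+4}},$$

that is, the orders $5/6$, $3/4$ and $7/10$ for $d=1,2,3$. The exponent has a simple meaning. Exciting $m$ eigenmodes in turn takes time $mh$, while the $m$th mode decays in time about $m^{-2/d}$. The error is $h\sqrt m$ for the $m$ at which these times agree. In $\mathbb R^n$, formula (1.4) shows that $\sqrt n$ is the true size of Sandberg's constant for reachable sets.

Our results are confined to Hilbert spaces. The general lower bound uses mappings that depend on $t$ and $N$; for the parabolic orders just listed we show that a constant set suffices. In the uniform norm on trajectories our upper bound has an extra term $h\sqrt{\log N}$, which does not affect those orders.

Section 2 sets up the approximations and proves consistency estimates. Section 3 contains the main new step, a rounding theorem obtained by applying a vector balancing theorem of Kulkarni, Reis and Rothvoss [10] in an isometric dilation of $e^{Ah}$. Formula (1.4) is proved in Section 4. Section 5 treats partial differential inclusions, and Section 6 returns to problem $(P)$.

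## 2 Discrete approximations

Norms, inner products, closures and distances without a subscript refer to $X$. We impose the following *standing assumptions*.

**(H1)** $Y\subset X$ is a separable Hilbert space with closed unit ball $\mathbb B_Y$, and the embedding $J\colon Y\to X$ has norm one. The operators $e^{At}$ form a $C_0$-semigroup of contractions on $X$ and, by restriction, on $Y$.

**(H2)** The sets $F(x,t)\subset\mathbb B_Y$ are nonempty and closed, $F(x,\cdot)$ is measurable, and
$$F(x_1,t)\subset F(x_2,t)+\ell\|x_1-x_2\|\mathbb B\quad\text{for all }x_1,x_2\in X,\ t\in[0,T].$$

A *mild trajectory* of (1.2) is a function

$$x(t)=\int_0^te^{A(t-s)}v(s)\,ds \tag{2.1}$$

with a measurable *selection* $v(t)\in F(x(t),t)$ a.e. Put $t_j:=jh$, $I_j:=[t_j,t_{j+1})$ and $S:=e^{Ah}$. The *discrete trajectories* of (1.3) are the sequences
$$z_j=h\sum_{i<j}S^{j-i}v_i,\qquad v_i\in F(z_i,t_i).$$

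Let $R(F)$ and $R_N(F)$ be the sets of endpoints $x(T)$ and $z_N$, and put
$$\operatorname{err}_N(F):=\operatorname{haus}(R(F),R_N(F)).$$
Let $\operatorname{err}^\infty_N(F)\ge\operatorname{err}_N(F)$ be the Hausdorff distance between the sets of sequences $(x(t_j))_{j\le N}$ and $(z_j)_{j\le N}$ in the maximum norm.

The scheme sees $F$ only at the grid points. The resulting *sampling error* is

$$\tau_N(F):=\int_0^T\theta(t)\,dt,\qquad \theta(t):=\sup_{x\in X}\operatorname{haus}\big(F(x,t),F(x,t_j)\big)\ \text{ for }t\in I_j.$$

It vanishes for autonomous $F$ and is dominated by the averaged modulus $\tau(F;2h)$ of [5, 13]. We write $E_N$ and $E_N^\infty$ for the suprema of $\operatorname{err}_N(F)$ and $\operatorname{err}_N^\infty(F)$ over all $F$ satisfying (H2) with $\tau_N(F)=0$.

Any other bound on $F$ reduces to (H2) by scaling. An initial state $x_0$ is removed, in both the inclusion and the scheme, by passing to the mapping $F(x+e^{At}x_0,t)$. For $x_0\in D(A)$ this increases $\tau_N$ by at most $\ell Th\|Ax_0\|$.

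The *singular numbers* of a bounded operator $L$ between Hilbert spaces are
$$s_k(L):=\inf\big\{\|L|_W\|\ \big|\ W\text{ is a closed subspace of codimension}<k\big\}.$$
For $p\in X$ define the *adjoint orbit* $\psi_p(t):=(Je^{At})^*p\in Y$. It is an orbit of the adjoint contraction semigroup on $Y$, and $\langle p,e^{At}y\rangle=\langle\psi_p(t),y\rangle_Y$ for $y\in Y$. Put

$$\sigma_k:=s_k(JS^k),\qquad \Gamma:=\sum_{k=1}^N\sigma_k^2,\qquad \rho_N:=h\sqrt\Gamma, \tag{2.2}$$

$$\omega_N:=\sup_{\|p\|\le1,\ 0\le r\le h}\int_0^T\|\psi_p(t+r)-\psi_p(t)\|_Y\,dt,\qquad \delta_N:=\rho_N+\omega_N. \tag{2.3}$$

In Sections 2 and 4, the letter $C$ denotes constants that depend only on $\ell T$.

**Lemma 2.1 (consistency).** *Let $x(\cdot)$ be given by* (2.1) *with any measurable $v\colon[0,T]\to\mathbb B_Y$, and let $\bar v_i:=h^{-1}\int_{I_i}v$. Then*

$$\|x(t)-x(t_j)\|\le\omega_N+h\quad\text{for }t\in I_j, \tag{2.4}$$

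$$\Big\|x(t_j)-h\sum_{i<j}S^{j-i}\bar v_i\Big\|\le\omega_N+2h\quad\text{for }j\le N. \tag{2.5}$$

**Proof.** Fix $\|p\|\le1$ and put $\phi_r(t):=\|\psi_p(t+r)-\psi_p(t)\|_Y$. With $r=t-t_j$ we have
$$\langle p,x(t)-x(t_j)\rangle\le\int_0^{t_j}\phi_r(t_j-s)\,ds+r,$$
which gives (2.4).

The functions $\phi_r$ are nonincreasing and bounded by $2$, because the adjoint semigroup is contractive. Substituting $s=t_i+r$ and $k=j-1-i$, we bound the inner product of $p$ with the vector in (2.5) by

$$\int_0^h\sum_{k=0}^{j-1}\phi_r(t_{k+1}-r)\,dr\le\int_0^h\sum_{k=0}^{j-1}\phi_r(t_k)\,dr\le\int_0^h\Big(2+\frac1h\int_0^T\phi_r\Big)dr\le2h+\omega_N.$$

This proves (2.5). △

We use the Filippov-type theorem of Frankowska [7, Theorem 1.2] in the following form. If $y(t)=\int_0^te^{A(t-s)}u(s)\,ds$ with $u\in L^1([0,T];X)$ and if $\varepsilon>0$, then some mild trajectory $x(\cdot)$ satisfies

$$\max_t\|x(t)-y(t)\|\le e^{\ell T}\int_0^T\operatorname{dist}\big(u(t),F(y(t),t)\big)\,dt+\varepsilon. \tag{2.6}$$

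**Proposition 2.2 (approximation of discrete trajectories).** *For every discrete trajectory $(z_j)$ there is a mild trajectory with*
$$\max_j\|x(t_j)-z_j\|\le C\big(\omega_N+h+\tau_N(F)\big).$$

**Proof.** Let $u(t)$ be equal on $I_j$ to the velocity $v_j\in F(z_j,t_j)$ of the discrete trajectory, and define $y(\cdot)$ as above. Lemma 2.1 gives $\|y(t_j)-z_j\|\le\omega_N+2h$ and, for $t\in I_j$,
$$\operatorname{dist}\big(u(t),F(y(t),t)\big)\le\theta(t)+\ell\|y(t)-z_j\|\le\theta(t)+\ell(2\omega_N+3h).$$
Apply (2.6) with $\varepsilon=h$. △

The opposite direction is the difficult one. The next standard lemma reduces it to a linear problem.

**Lemma 2.3 (discrete correction).** *Let $y_0,\dots,y_N\in X$ and $v_j\in F(y_j,t_j)$ for $j<N$. Put $r_j:=\|y_j-h\sum_{i<j}S^{j-i}v_i\|$. Then some discrete trajectory satisfies*
$$\|z_j-y_j\|\le r_j+\ell e^{\ell T}h\sum_{i<j}r_i\quad\text{for all }j\le N.$$

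**Proof.** Given $z_j$, choose its velocity in $F(z_j,t_j)$ within distance $\ell\|z_j-y_j\|$ of $v_j$. With $D_j:=h\sum_{i<j}\|z_i-y_i\|$ we get $\|z_j-y_j\|\le r_j+\ell D_j$. Hence $D_{j+1}\le(1+\ell h)D_j+hr_j$, and so $D_j\le e^{\ell T}h\sum_{i<j}r_i$. △

## 3 Tools of vector balancing

Averaging a selection over $I_j$ leads into the convex hull of the velocity set. We must return to the set itself without letting the errors accumulate. In this section $c$ and $C$ are positive absolute constants, and $|Z|_q:=(\mathbb E\|Z\|^q)^{1/q}$.

Call a random vector $Z$ in a Hilbert space *subgaussian* if $\mathbb E\exp(\langle Z,u\rangle^2/100)\le2$ for every unit vector $u$. The following result is [10, Theorem 1], which builds on the work of Banaszczyk [1].

**Theorem 3.1 (Kulkarni, Reis and Rothvoss).** *For any vectors $a_1,\dots,a_n$ in the unit ball of a Euclidean space, there are random signs $\epsilon_i\in\{-1,1\}$ such that every partial sum $\sum_{i\le j}\epsilon_ia_i$ is subgaussian.*

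We also need a standard moment estimate; see [17] for the facts used in its proof.

**Lemma 3.2 (moments).** *Let $Z$ be subgaussian in a Euclidean space $W$, and let $M\colon W\to X$ be linear, with Hilbert–Schmidt norm $\|M\|_{HS}$. Then*
$$|MZ|_q\le C\big(\|M\|_{HS}+\sqrt q\,\|M\|\big)\quad\text{for all }q\ge2.$$

**Proof.** Subgaussianity gives $|\langle Z,u\rangle|_q\le C\sqrt q\,\|u\|$. Let $g$ be a standard Gaussian vector in the range of $M$, independent of $Z$. Conditioning first on $Z$ and then on $g$, we get
$$c\sqrt q\,|MZ|_q\le|\langle g,MZ\rangle|_q\le C\sqrt q\,|M^*g|_q.$$
Gaussian concentration yields $|M^*g|_q\le\|M\|_{HS}+C\sqrt q\,\|M\|$. △

The next lemma shows where the numbers $s_k(JS^k)$ come from.

**Lemma 3.3 (balancing along a contraction).** *Let $w_{i\nu}\in\mathbb B_Y$ for $0\le i<N$ and $1\le\nu\le r$. There are random signs $\epsilon_{i\nu}$ such that, for all $j\le N$ and $q\ge2$,*

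$$\Big|\sum_{i<j}\sum_{\nu=1}^r\epsilon_{i\nu}S^{j-i}w_{i\nu}\Big|_q\le C\big(\sqrt{(r+1)\Gamma}+\sqrt q\,\big). \tag{3.1}$$

**Proof.** Regard $S$ as a contraction of $Y$, and form its classical isometric dilation [16] on $K:=Y\oplus Y\oplus\cdots$:
$$U(y_0,y_1,\dots):=\big(Sy_0,\ (I-S^*S)^{1/2}y_0,\ y_1,\ y_2,\dots\big).$$
Identify $Y$ with the first summand, and let $P$ be the orthogonal projection onto it. Then $U$ is an isometry and $PU=SP$.

Apply Theorem 3.1 to the vectors $U^{N-i}w_{i\nu}$, listed in order of increasing $i$, and put
$$Z_j:=\sum_{i<j}\sum_\nu\epsilon_{i\nu}U^{j-i}w_{i\nu}.$$
The vector $U^{N-j}Z_j$ is one of the partial sums. Since $U$ is an isometry, $Z_j$ is subgaussian.

Fix $j$. The vector $Z_j$ lies in the nonrandom space
$$W:=\operatorname{span}\{U^{j-i}w_{i\nu}\mid i<j,\ \nu\le r\},\qquad\dim W\le jr.$$
The sum in (3.1) equals $MZ_j$, where $M:=JP|_W$ has norm at most one.

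For $1\le k\le j$, let $W_k\subset W$ be spanned by the generators with $j-i\ge k$. Its codimension in $W$ is at most $(k-1)r$. Since $W_k\subset U^kK$, on $W_k$ we have
$$M=JPU^kU^{*k}=JS^kPU^{*k}.$$
The definition of singular numbers now gives
$$s_{(k-1)r+k}(M)\le s_k(M|_{W_k})\le s_k(JS^k)=\sigma_k.$$
The index on the left equals $(k-1)(r+1)+1$. Grouping the singular numbers of $M$ into blocks of length $r+1$, we obtain $\|M\|_{HS}^2\le(r+1)\Gamma$. Lemma 3.2 completes the proof. △

We pass from signs to arbitrary sets by repeated halving. This device goes back to Lovász, Spencer and Vesztergombi [11]; see [2] for a related reduction for convex hulls.

**Theorem 3.4 (rounding along a contraction).** *Let $G_i\subset\mathbb B_Y$ and $\tilde v_i\in\overline{\operatorname{co}}\,G_i$ for $0\le i<N$. There are random elements $v_i\in G_i$, taking finitely many values, such that*

$$\Big|\sum_{i<j}S^{j-i}(v_i-\tilde v_i)\Big|_q\le C\big(\sqrt\Gamma+\sqrt q\,\big)\quad\text{for all }j\le N,\ q\ge2. \tag{3.2}$$

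**Proof.** For a sufficiently large $n$, each $\tilde v_i$ is within $1/N$ of the mean of a list of $2^n$ elements of $G_i$, with repetitions allowed. Replacing the $\tilde v_i$ by these means changes the sum in (3.2) by at most $1$ in norm.

Suppose that the current lists have length $2r$. Split the $i$th list into pairs $(g_{i\nu},g'_{i\nu})$, $\nu\le r$, and apply Lemma 3.3 to the vectors
$$w_{i\nu}:=(g_{i\nu}-g'_{i\nu})/2\in\mathbb B_Y.$$
Keep $g_{i\nu}$ if $\epsilon_{i\nu}=1$, and keep $g'_{i\nu}$ otherwise. The mean of the list changes by $r^{-1}\sum_\nu\epsilon_{i\nu}w_{i\nu}$.

By (3.1), the contribution of this round to the sum in (3.2) has $L^q$-norm at most
$$Cr^{-1}\big(\sqrt{(r+1)\Gamma}+\sqrt q\,\big).$$
This holds conditionally on every outcome of the earlier rounds, and hence unconditionally. After $n$ rounds a single element $v_i$ remains in each list. Summing over $r=2^{n-1},\dots,2,1$ gives (3.2), with $C$ independent of $n$. △

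## 4 Two-sided error estimates for semilinear evolution inclusions

We can now prove the main result. Its assumption $\|Je^{Ah}\|\ge1/2$ holds for all large $N$ by strong continuity.

**Theorem 4.1 (exact order of discrete approximations).** *Assume* (H1), *and let $\|Je^{Ah}\|\ge1/2$. Then the following hold with $C$ depending only on $\ell T$.*

(i) *For every $F$ satisfying* (H2),

$$\operatorname{err}_N(F)\le C\big(\delta_N+\tau_N(F)\big), \tag{4.1}$$

$$\operatorname{err}^\infty_N(F)\le C\big(\delta_N+\tau_N(F)+h\sqrt{\log N}\,\big). \tag{4.2}$$

(ii) *Consider the mappings $F$ that are independent of $x$, are constant on each $I_j$, and have one-point or two-point values in $\mathbb B_Y$. Let $E_N^+$ be the supremum of $\operatorname{dist}(y,R_N(F))$ over these $F$ and over $y\in R(F)$. Then $E_N^+\ge\delta_N/41$.*

*In particular,*
$$\tfrac1{41}(\rho_N+\omega_N)\le E_N\le C(\rho_N+\omega_N).$$

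**Proof.** The assumption says that $\sigma_1\ge1/2$, and thus

$$h\le2\rho_N. \tag{4.3}$$

*Step 1: the upper bounds.* By Proposition 2.2 and (4.3), it remains to approximate a given mild trajectory $x(\cdot)$, with selection $v$, by discrete ones. Put $G_i:=F(x(t_i),t_i)$. Let $\tilde v_i$ be the projection of $\bar v_i=h^{-1}\int_{I_i}v$ onto $\overline{\operatorname{co}}\,G_i$. Jensen's inequality and (2.4) give

$$h\sum_i\|\bar v_i-\tilde v_i\|\le\sum_i\int_{I_i}\operatorname{dist}(v(t),G_i)\,dt\le\tau_N(F)+\ell T(\omega_N+h).$$

Take the random elements $v_i\in G_i$ of Theorem 3.4, and denote the sum in (3.2) by $\xi_j$. By (2.5),

$$\Big\|x(t_j)-h\sum_{i<j}S^{j-i}v_i\Big\|\le b+h\|\xi_j\|,\qquad b:=(1+\ell T)(\omega_N+2h)+\tau_N(F).$$

For each outcome, Lemma 2.3 with $y_j=x(t_j)$ provides a discrete trajectory. These trajectories satisfy

$$\mathbb E\|z_N-x(T)\|\le C\big(b+h\max_j\mathbb E\|\xi_j\|\big),\qquad \mathbb E\max_j\|z_j-x(t_j)\|\le C\big(b+h\,\mathbb E\max_j\|\xi_j\|\big).$$

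Estimate (3.2) with $q=2$, together with (4.3), gives $h\,\mathbb E\|\xi_j\|\le C\rho_N$. With $q=2+\log N$ it gives
$$h\,\mathbb E\max_j\|\xi_j\|\le hN^{1/q}\max_j|\xi_j|_q\le C\big(\rho_N+h\sqrt{\log N}\,\big).$$
In each case some outcome does not exceed the expectation. This proves (i).

*Step 2: $E_N^+\ge\rho_N$.* Fix $\varepsilon\in(0,1)$. Choose $y_1,\dots,y_N\in\mathbb B_Y$ successively so that
$$\langle S^ky_k,S^ly_l\rangle=0\ \text{ for }l<k,\qquad\|S^ky_k\|\ge(1-\varepsilon)\sigma_k.$$
This is possible because the orthogonality conditions define a closed subspace of $Y$ of codimension less than $k$. Let $F(x,t):=\{y_{N-j},-y_{N-j}\}$ on $I_j$. Every discrete endpoint has the form $h\sum_k\pm S^ky_k$, so its norm is at least $(1-\varepsilon)\rho_N$.

On the other hand, consider the selections equal to $\operatorname{sign}(\sin nt)\,y_{N-j}$ on $I_j$. By the Riemann–Lebesgue lemma for Bochner integrable functions, the corresponding endpoints tend to zero in norm as $n\to\infty$. Hence $E_N^+\ge(1-\varepsilon)\rho_N$, and we let $\varepsilon\downarrow0$.

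*Step 3: $\omega_N\le16h+8E_N^+$.* Fix $\|p\|\le1$, extend $\psi:=\psi_p$ by zero to $t<0$, and put
$$\mu(t):=\frac1h\int_{t-h}^t\psi(s)\,ds,\qquad\chi:=\psi-\mu.$$
On $[h,\infty)$ the function $\chi$ is an orbit of the adjoint semigroup, so its norm is nonincreasing there. Choose $y_j\in\mathbb B_Y$ with $\langle\chi(t_{N-j}),y_j\rangle_Y=\|\chi(t_{N-j})\|_Y$, and let $F(x,t):=\{y_j\}$ on $I_j$. The mild and discrete trajectories are unique, and

$$E_N^+\ge\langle p,z_N-x(T)\rangle=h\sum_{k=1}^N\|\chi(t_k)\|_Y\ge\int_h^{T+h}\|\chi(t)\|_Y\,dt.$$

Writing $\|\cdot\|_1$ for the norm of $L^1((-\infty,T+h);Y)$, we conclude that

$$\|\chi\|_1\le2h+E_N^+. \tag{4.4}$$

We now need a strong converse inequality for Steklov means, in the sense of Ditzian and Ivanov [4]. Here is a direct proof. The function $\mu$ is Lipschitzian and vanishes for $t\le0$. Almost everywhere,
$$h\dot\mu(t)=\psi(t)-\psi(t-h)=\chi(t)-\chi(t-h)+\int_0^h\dot\mu(t-r)\,dr.$$
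Averaging $\psi=\mu+\chi$ over $[t-h,t]$ gives
$$\frac1h\int_0^h\chi(t-r)\,dr=\mu(t)-\frac1h\int_0^h\mu(t-r)\,dr=\int_0^h\Big(1-\frac rh\Big)\dot\mu(t-r)\,dr.$$
Combining the two identities, we obtain
$$h\dot\mu(t)=\chi(t)-\chi(t-h)+\frac1h\int_0^h\chi(t-r)\,dr+\int_0^h\frac rh\,\dot\mu(t-r)\,dr.$$
Shifts to the right do not increase $\|\cdot\|_1$. Therefore $h\|\dot\mu\|_1\le3\|\chi\|_1+\frac h2\|\dot\mu\|_1$, that is, $h\|\dot\mu\|_1\le6\|\chi\|_1$. For $0\le r\le h$ it follows that
$$\int_0^T\|\psi(t+r)-\psi(t)\|_Y\,dt\le\|\psi-\psi(\cdot-r)\|_1\le2\|\chi\|_1+r\|\dot\mu\|_1\le8\|\chi\|_1.$$
With (4.4), this proves the claim of Step 3.

By (4.3) and Steps 2 and 3, $\rho_N+\omega_N\le33\rho_N+8E_N^+\le41E_N^+$. This proves (ii). △

Recall that $\|L\|_{\rm ess}:=\lim_ks_k(L)$ vanishes exactly when $L$ is compact.

**Corollary 4.2 (dimension and compactness).**

(a) *If $X=Y=\mathbb R^n$ and $A=0$, then $E_N\asymp h\sqrt{\min\{n,N\}}$, with constants depending only on $\ell T$.*

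(b) *Under* (H1) *one has $\rho_N\le\sqrt{Th}$ and*
$$\lim_{N\to\infty}\frac{\rho_N^2}{h}=\int_0^T\|Je^{At}\|_{\rm ess}^2\,dt.$$
*Thus $\rho_N=o(\sqrt h)$ if and only if $Je^{At}$ is compact for every $t>0$.*

**Proof.** In (a) we have $\omega_N=0$ and $\Gamma=\min\{n,N\}$. In (b), write $\rho_N^2/h=\int_0^T\sigma_{\lceil t/h\rceil}^2\,dt\le T$. For $0<t<t'$ and large $N$,
$$\|Je^{At'}\|_{\rm ess}\le\sigma_{\lceil t/h\rceil}\le s_{\lceil t/h\rceil}(Je^{At}).$$
The function $t\mapsto\|Je^{At}\|_{\rm ess}$ is nonincreasing, and hence continuous almost everywhere. Dominated convergence gives the limit, and monotonicity gives the last assertion. △

## 5 Exact orders for partial differential inclusions

In this section the positive constants may depend on $A$, $Y$, $T$ and $\ell$, but not on $N$.

Let $D\subset\mathbb R^d$ be a smooth bounded domain and $X=L^2(D)$. Let $u_k$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with nondecreasing eigenvalues $\lambda_k$. By Weyl's law,

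$$c_1k^\gamma\le\lambda_k\le c_2k^\gamma,\qquad\gamma:=2/d. \tag{5.1}$$

For $\beta\ge0$ let $Y_\beta$ be the domain of $(-\Delta)^{\beta/2}$, normed so that the vectors $g_k:=(\lambda_1/\lambda_k)^{\beta/2}u_k$ form an orthonormal basis. Put

$$G:=\{0,g_1,g_2,\dots\},\qquad\alpha:=\frac{d+4+2\beta}{2d+4}.$$

The set $G$ is closed. For $\beta>0$ it is compact, so that $F\equiv G$ is covered by [13, Theorem 2.1].

**Theorem 5.1 (heat inclusions).** *Let $A$ be the Dirichlet Laplacian and $Y=Y_\beta$. Then, as $N\to\infty$,*

$$E_N\asymp\begin{cases}h^\alpha&\text{if }0\le\beta<d/2,\\ h\sqrt{\log N}&\text{if }\beta=d/2,\\ h&\text{if }\beta>d/2.\end{cases} \tag{5.2}$$

*For $\beta\le d/2$ the same holds for $E_N^\infty$. For $\beta<d/2$ and $F\equiv G$, one has in addition:*

(i) *There is a single mild trajectory $\bar x(\cdot)$ with $\operatorname{dist}(\bar x(T),R_N(G))\ge ch^\alpha$ for all $N$.*

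(ii) *For each $N$ there is a mild trajectory at distance at least $ch^\alpha$, in $C([0,T];X)$, from every mild trajectory whose selection is a step function with at most $N$ pieces of arbitrary lengths.*

**Proof.** Here $\sigma_k=(\lambda_1/\lambda_k)^{\beta/2}e^{-kh\lambda_k}$. With $m_0:=N^{1/(1+\gamma)}$ we have $kh\lambda_k\asymp(k/m_0)^{1+\gamma}$. The terms with $k>m_0$ contribute at most $Cm_0^{1-\beta\gamma}$ to $\Gamma$, and so
$$\Gamma\asymp\sum_{k\le m_0}k^{-\beta\gamma}.$$
Hence $\rho_N$ has the order shown in (5.2). Further, for $0\le r\le h$,
$$\|J(e^{A(t+r)}-e^{At})\|\le\sup_{\lambda\ge\lambda_1}(\lambda_1/\lambda)^{\beta/2}\min\{1,h\lambda\}\,e^{-t\lambda}.$$
For $\beta=0$ this is at most $\min\{1,h/t\}$, so $\omega_N=O(h\log N)$. For $\beta>0$ it is at most $Cht^{-1+\min\{\beta,1\}/2}$, so $\omega_N=O(h)$. The assertions on $E_N$ and $E_N^\infty$ now follow from Theorem 4.1.

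In proving (i) and (ii) we use the following consequence of (5.1) and the Cauchy–Schwarz inequality. If $I$ is a set of $m$ integers in $(m,3m]$ and $\sum_{k\in I}b_k\ge c\,m^{-\gamma}$, then

$$\Big\|\sum_{k\ge1}b_kg_k\Big\|\ge c'm^{-\beta\gamma/2-1/2-\gamma}=c'm^{-(1+\gamma)\alpha}. \tag{5.3}$$

(i) Let $\bar v(t):=g_k$ when $T(k+1)^{-\gamma}<T-t\le Tk^{-\gamma}$. Then $\bar x(T)=\sum a_kg_k$, where
$$a_k=\int_{T(k+1)^{-\gamma}}^{Tk^{-\gamma}}e^{-\lambda_ks}\,ds\ge c\,k^{-1-\gamma}.$$
Take any discrete endpoint $z_N=h\sum_{l=1}^NS^lv_{N-l}=\sum\zeta_kg_k$ and any integer $m\ge1$. There is a set $I$ of $m$ integers in $(m,3m]$ such that no $g_k$ with $k\in I$ occurs among the velocities $v_{N-l}$ with $l\le m$. Each remaining velocity contributes to at most one coordinate. Therefore

$$\sum_{k\in I}\zeta_k\le h\sum_{l>m}e^{-\lambda_mlh}\le\frac{e^{-\lambda_mmh}}{\lambda_m}\le c_1^{-1}m^{-\gamma}\exp(-c_1m^{1+\gamma}h).$$

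On the other hand, $\sum_{k\in I}a_k\ge2c_3m^{-\gamma}$ with a constant $c_3>0$. Choose $Q\ge T$ with $c_1^{-1}e^{-c_1Q}\le c_3$, and let $m:=\lceil(Q/h)^{1/(1+\gamma)}\rceil$. Then $\sum_{k\in I}(a_k-\zeta_k)\ge c_3m^{-\gamma}$, and (5.3) gives (i).

(ii) Let $m:=\lceil N^{1/(1+\gamma)}\rceil$ and $n:=\lceil m^\gamma\rceil$. Divide $[0,T]$ into $n$ intervals of length $\vartheta:=T/n$. On each of them let $\hat v$ take each value $g_k$, $m<k\le3m$, for a time $\vartheta/(2m)$. Let $\hat x(\cdot)$ be the corresponding trajectory.

A step selection $v$ with at most $N$ pieces has fewer than $nm$ jumps. Hence it takes at most $m$ values on one of the open intervals $(t',t'+\vartheta)$ of the partition. There it omits $g_k$ for all $k$ in some set $I$ of $m$ integers in $(m,3m]$.

Let $x(\cdot)$ be the trajectory of $v$, and put $y:=\hat x-x$. For $k\in I$, the $g_k$-coordinate of $y(t'+\vartheta)-e^{A\vartheta}y(t')$ is at least
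$$e^{-\lambda_{3m}\vartheta}\,\frac{\vartheta}{2m}\ge c\,m^{-1-\gamma}.$$
By (5.3), $2\max_t\|y(t)\|\ge ch^\alpha$. △

Assertion (ii) shows that the order $\alpha$ in the uniform norm cannot be improved by integrating exactly between switchings or by choosing the switching times adaptively.

Self-adjointness is not essential for this phenomenon. For a general generator put
$$\kappa_k:=1/s_k\big((I-A)^{-1}\big)\in[1,\infty],\qquad m_N:=\max\{k\mid k\kappa_k\le N\}.$$

**Theorem 5.2 (analytic semigroups).** *Assume* (H1) *with $Y=X$, and let $\|Ae^{At}\|\le M/t$ for $0<t\le T$. For all large $N$ there is a finite set $G_N\subset\mathbb B$ such that the constant mapping $F\equiv G_N$ satisfies*
$$ch\sqrt{m_N}\le\operatorname{err}_N^\infty(G_N)\le E_N^\infty\le Ch\big(\sqrt{m_N}+\log N\big).$$

**Proof.** Write $m=m_N$. From $e^{At}=(I-A)^{-1}(I-A)e^{At}$ we get $\sigma_k\le C/(kh\kappa_k)$. For $k>m$ we have $k\kappa_k\ge k\kappa_{m+1}>kN/(m+1)$, and so $\sigma_k\le C(m+1)/k$. Thus $\Gamma\le Cm$. Also
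$$\omega_N\le\int_0^T\min\{2,Mh/t\}\,dt\le Ch\log N.$$
The upper bound follows from (4.2).

Put $\varepsilon:=\min\{1,1/(18T)\}$ and $n:=\max\{1,\lfloor\varepsilon m\rfloor\}$. Then $\varepsilon m/2\le n\le N$, and $3nh\kappa_n\le1/6$ for large $N$. By the min-max principle, $(I-A)^{-1}$ is bounded below by $1/(2\kappa_n)$ on some $n$-dimensional subspace. On the image $W\subset D(A)$ of this subspace we have $\|Aw\|\le3\kappa_n\|w\|$. Let $w_1,\dots,w_n$ be an orthonormal basis of $W$, and let $G_N:=\{0,w_1,\dots,w_n\}$.

At time $t_n$, every mild or discrete state has the form $\int e^{As}\,d\nu(s)$. Here $\nu$ is a $W$-valued measure on $[0,t_n]$ with nonnegative coordinates in this basis. If $a$ is its total mass, then $\|\nu((r,t_n])\|\le\|a\|$ for all $r$. Consequently

$$\Big\|\int e^{As}\,d\nu(s)-a\Big\|=\Big\|\int_0^{t_n}e^{Ar}A\,\nu((r,t_n])\,dr\Big\|\le\tfrac16\|a\|. \tag{5.4}$$

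Take the selection equal to $w_k$ on the first half of $I_{k-1}$ for $k\le n$, and to zero elsewhere. Its mass is $a=\frac h2\sum w_k$. The mass of any discrete trajectory is $b=h\sum n_kw_k$ with integers $n_k\ge0$. Hence $\|a\|\le\|a-b\|$ and $\|b\|\le2\|a-b\|$. By (5.4),
$$\|x(t_n)-z_n\|\ge\|a-b\|-\tfrac16(\|a\|+\|b\|)\ge\tfrac12\|a-b\|\ge\tfrac14h\sqrt n.$$
This proves the lower bound. △

Suppose, for instance, that such a generator on $L^2(D)$ satisfies $H_0^{2r}(D)\subset D(A)\subset H^{2r}(D)$, as regular elliptic operators of order $2r$ do. The estimates for singular numbers of Sobolev embeddings [6] give $\kappa_k\asymp k^{2r/d}$. Hence
$$E_N^\infty\asymp h^{(d+4r)/(2d+4r)}.$$

**Example 5.3 (wave and Schrödinger inclusions).** Both terms in (1.4) can dominate. Let $A=i(-\Delta)^{a/2}$ on complex $L^2(D)$, regarded as a real space, and let $Y$ be the complexification of $Y_\beta$ with $0\le\beta<d/2$. The case $a=1$ is the wave equation in its energy space, and $a=2$ is the Schrödinger equation. The group is unitary on both spaces. Thus $\sigma_k\asymp k^{-\beta/d}$, and
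$$\omega_N\asymp\sup_k\lambda_k^{-\beta/2}\min\{1,h\lambda_k^{a/2}\}\asymp h^{\min\{1,\beta/a\}}.$$
Theorem 4.1 gives
$$E_N\asymp h^{\min\{\beta/a,\ 1/2+\beta/d\}}.$$
For $\beta=0$ the worst-case error does not tend to zero.

## 6 Discrete approximations of optimal control problems

For $\eta\ge0$ define the optimal values with enlarged targets by

$$V(\eta):=\inf\{\varphi(y)\mid y\in R(F)\cap(\Omega+\eta\mathbb B)\},\qquad V_N(\eta):=\inf\{\varphi(y)\mid y\in R_N(F)\cap(\Omega+\eta\mathbb B)\},$$

where $\inf\emptyset=\infty$. Thus $V(0)$ is the value of $(P)$. A feasible problem $(P)$ is called *calm* with constant $\Lambda\ge0$ if $V(\eta)\ge V(0)-\Lambda\eta$ for all $\eta\ge0$. For $\Omega=X$ this holds with $\Lambda=0$.

With $C$ from (4.1), put
$$\eta_N:=2C\big(\delta_N+\tau_N(F)\big).$$
This radius is determined by the data alone.

**Theorem 6.1 (sharp endpoint perturbations and convergence of values).** *Assume* (H1), (H2) *and $\|Je^{Ah}\|\ge1/2$, and let $\varphi$ be Lipschitzian with constant $L$.*

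(i) *For every closed $\Omega$ and every $\eta\ge\eta_N$,*
$$V(\eta+\eta_N)-L\eta_N\le V_N(\eta)\le V(\eta-\eta_N)+L\eta_N.$$
*If $(P)$ is feasible, then so is the discrete problem with radius $\eta_N$. If $(P)$ is calm with constant $\Lambda$, then*
$$|V_N(\eta_N)-V(0)|\le(2\Lambda+L)\eta_N.$$

(ii) *For each such $N$ there are a mapping $F$ satisfying* (H2) *with $\tau_N(F)=0$, and a point $y\in R(F)$, with the following properties. For $\Omega=\{y\}$, the discrete problem is infeasible whenever $\eta\le\delta_N/42$. For $\Omega=X$ and $\varphi=\|\cdot-y\|$, its value exceeds $V(0)$ by more than $\delta_N/42$.*

(iii) *For the heat inclusion of Theorem* 5.1 *with $\beta<d/2$, assertion* (ii) *holds with $F\equiv G$ and with one point $y$ for all $N$, if $\delta_N/42$ is replaced by $ch^\alpha$.*

**Proof.** Since $\operatorname{err}_N(F)<\eta_N$, every point of either reachable set lies within $\eta_N$ of a point of the other. Passing to that point changes the cost by at most $L\eta_N$ and requires enlarging the target by at most $\eta_N$. This gives the two inequalities in (i). The remaining claims of (i) follow by taking $\eta=\eta_N$.

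For (ii), Theorem 4.1(ii) provides $F$ and $y\in R(F)$ with $\operatorname{dist}(y,R_N(F))>\delta_N/42$. For (iii), take $y=\bar x(T)$ from Theorem 5.1(i) and decrease $c$. △

In particular, for autonomous heat inclusions (1.2) satisfying (H2) with $Y=L^2(D)$, enlarging the target by $Ch^{(d+4)/(2d+4)}$ always preserves feasibility for large $N$, whereas no radius of smaller order does.
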